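# A shrinking deadband and an odd-number limitation for linear networked control systems with the modified TOD protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how far the tradeoff between accuracy and dwell time $\epsilon$ can be improved under the modified Try-Once-Discard protocol. We treat linear loops with scalar nodes and zero-order holds, and allow any causal choice of transmission instants. If the static sensitivity matrix preserves the signs of some vector with entries $\pm1$, then a deadband shrinking like $1/t$ gives convergence to the origin from an open set, with a fixed $\epsilon>0$. For the converse, let the open loop be hyperbolic and let each node be the only one to drive some unstable mode. Under arbitrarily small, polynomially decaying disturbances, the non-strict sign condition is then necessary for convergence faster than $1/\log t$, and the rate $1/t$ is optimal. Lyapunov stability is impossible. Suppose further that there is one node, and that the dominant closed-loop pole is real, simple and not an open-loop pole. For small $\epsilon$ and $o(t^{-2})$ disturbances, the best global ultimate bound is then zero if the number of positive real open-loop poles is even, and of order $\epsilon$ if it is odd.

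## I. Introduction

In a networked control system (NCS), several nodes share one channel and a protocol decides which of them is served. The emulation approach designs the controller without the network and then bounds the transmission intervals that preserve stability [2]–[4]. For uniformly globally exponentially stable (UGES) protocols, such as Try-Once-Discard (TOD), a linear loop remains exponentially stable at any sufficiently small period.

Nešić and Teel [5] introduced protocols that are only asymptotically stable, and proved semiglobal practical stability for them. One is the *modified TOD* protocol, whose update is quadratic in the error when the error is small. Mousavi, Noroozi, de Ruiter and Geiselhart [1] made the analysis explicit. Their policy waits for a computed time after each transmission and then monitors a deadband of size $d$. For modified TOD, the guaranteed dwell time $\epsilon$ is roughly proportional to $d$ [1, Table I], and the stated ultimate bound is of order $d^2/\epsilon$ [1, Theorem 7]. They interpret this as a tradeoff between quality of control and quality of service.

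When a transmission resets an error, such a tradeoff can be removed by shrinking the threshold exponentially [7], [8]. The event-triggered designs of [6] include scheduling, but require a protocol Lyapunov function that contracts by a fixed factor and meets growth conditions. These approaches do not carry over to modified TOD, whose contraction disappears at the origin. One might therefore expect an unstable plant and a positive dwell time to rule out convergence. We show that this depends on a sign condition.

Our first contribution is a construction. We keep the policy of [1], fix its waiting time, and shrink its deadband like $1/t$. Under the sign condition, the state converges from an open set (Proposition 4). For a class of unstable loops with a real dominant closed-loop pole, a supervisor makes the convergence global (Theorem 9).

Our second contribution is a set of lower bounds for all causal policies (Theorem 6). They apply when the open loop is hyperbolic and each node has an unstable mode of its own. For generic loops of this kind, they make the sign condition necessary and sufficient for robust convergence at rate $1/t$ from an open set (Corollary 7). For weakly coupled loops that also meet the hypotheses of the global construction, they determine the order of the optimal tradeoff (Corollary 10).

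Several ideas are borrowed. Decreasing thresholds appear in [6]–[8], and alternating a search phase with a contraction phase goes back to [9]. The lower bounds use the classical weighted-norm method for exponential dichotomies [12]. The sign condition resembles static-gain conditions for integral control [10], and the name "odd-number limitation" comes from delayed feedback control [11].

Sections II and III give the notation and the problem. Section IV analyzes two policies, Section V states the main results, and Section VI gives examples. Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $|\cdot|_1$ for the Euclidean, maximum and sum norms, and $\operatorname{sat}(r):=\min\{r,1\}$. A *sign vector* is an element of $\{-1,1\}^\ell$. A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis. The $i$th column of $B$ is $B_i$, and the $i$th row of $C$ is $C_i$.

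At a transmission instant, $e(t_j)$ is the value before the update and $e(t_j^+)$ the value after it. Bounds on a time interval cover both values. The letter $K$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the matrices $(A,B,C)$ below. Constants in $O(\cdot)$ may depend on the solution.

## III. Problem Statement

Stack the plant and controller states in $x\in\mathbb R^n$, and the networked signals in $y\in\mathbb R^\ell$, with one scalar per node. With zero-order holds, the dynamics between transmissions are

$$\dot x=Ax+B\hat y+w,\qquad \dot{\hat y}=0,\qquad y=Cx, \tag{1}$$

where $w$ is a bounded measurable disturbance. Throughout, $F:=A+BC$ is Hurwitz and no row of $C$ is zero. With the error $e:=\hat y-y$, we have $\dot x=Fx+Be+w$ and $\dot e=-C\dot x$.

At a transmission, modified TOD [1], [5] selects the first index $i$ with $|e_i|=\|e\|$ and sets

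$$\hat y_i^+=\hat y_i-\operatorname{sat}(|e_i|)\,e_i . \tag{2}$$

Thus $\hat y_i^+$ is a convex combination of $\hat y_i$ and $y_i$, and the update has size at most $\|e\|^2$.

**Definition 1.** A *policy with dwell time $\epsilon$* assigns to each initial state and disturbance a finite or infinite sequence of transmission instants with $t_{j+1}-t_j\ge\epsilon$. The instants in $[0,t]$ may depend on $w$ only through its restriction to $[0,t)$.

Such a policy may know the model and the whole past of the state. We take $\epsilon\le1$ and let $j(t)$ be the number of transmissions up to time $t$. The best achievable ultimate bound is

$$\delta^*(\epsilon):=\inf_{\text{policies}}\ \sup_{x(0),\,e(0)}\ \sup_{w(t)=o(t^{-2})}\ \limsup_{t\to\infty}|x(t)| .$$

Our results involve the static sensitivity matrix

$$S:=I-CF^{-1}B,\qquad\text{for which}\quad \det S=\det A/\det F. \tag{3}$$

A constant error $e$ produces the steady state $\hat y=Se$.

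**Definition 2.** A sign vector $s$ is *consistent* if $s_i(Ss)_i>0$ for all $i$. It is *weakly consistent* if $s_i(Ss)_i\ge0$ for all $i$.

## IV. Transmission Policies

### A. Periodic transmissions

We begin with a quantitative form of the practical stability in [1], [5].

**Proposition 3.** Let transmissions occur with a sufficiently small period $\epsilon$, and let $w(t)\to0$. Then every solution satisfies $\limsup|(x,e)|\le K\epsilon$. In particular, $\delta^*(\epsilon)\le K\epsilon$. If moreover $w(t)=O(1/t)$ and $e(t_j)=O(1/t_j)$, then $(x,e)=O(1/t)$.

### B. A shrinking deadband

For $\theta\in(0,1/2]$, define

$$\rho(t):=\frac{\theta^2}{1+\theta t},\qquad t_{j+1}:=\inf\{t\ge t_j+\epsilon:\ \|e(t)\|\ge\rho(t)\}, \tag{4}$$

where $t_0:=0$ is not a transmission. This is the policy of [1] with constant waiting time and deadband $d=\ell\rho(t)$. It uses only $e$ and a clock.

For a sign vector $s$, consider the cone of states whose ideal outputs are monotone:

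$$\mathcal M_s:=\{x:\ s_iC_iF\mathrm e^{Ft}x\le0\ \text{ for all } i \text{ and all } t\ge0\}.$$

Let $\Omega_s$ be the set of $x$ such that $\mathrm e^{Ft}x\in\operatorname{int}\mathcal M_s$ for some $t\ge0$.

**Proposition 4.** Let $s$ be consistent, and let $\mathcal K\subset\Omega_s\times\mathbb R^\ell$ be compact, possibly empty. For every sufficiently small $\theta$, there are $\epsilon_0>0$ and a nonempty open set $\mathcal O$ with the following property. If $\epsilon\le\epsilon_0$, $|w|\le\rho^2$ and $(x(0),e(0))\in\mathcal O\cup\mathcal K$, then policy (4) gives $\|e(t)\|<2\rho(t)$ for $t\ge1$, and

$$e=s\rho+O(t^{-2}),\qquad x=-F^{-1}Bs\rho+O(t^{-2}),\qquad \frac{t}{j(t)}\to\frac{\theta}{s^\top Ss}. \tag{5}$$

The error stays at the corner $s\rho$ of the deadband, so $\hat y\approx Ss\rho$. At this corner, an update can move $\hat y_i$ only in the direction $-s_i$. Consistency says that this is the direction needed as $\rho$ decreases. Each update has size about $\rho^2$, and $\dot\rho=-\rho^2/\theta$, so a bounded transmission rate suffices.

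## V. Convergence Properties of the NCS with the Modified TOD Protocol

We first show that no policy does essentially better than (4).

**Assumption 5.** For each node $i$, there are a row vector $\xi_i\ne0$ and a number $p_i$ with $\operatorname{Re}p_i>0$ such that $\xi_iA=p_i\xi_i$ and $\xi_iB_h=0$ for all $h\ne i$.

For $\ell=1$, this says only that $A$ has an eigenvalue with positive real part. It also holds for $\ell$ unstable plants, each actuated through its own node, under arbitrarily coupled state feedback.

**Theorem 6.** Let $A$ be hyperbolic and let Assumption 5 hold. There is $k>0$, depending only on $(A,B,C)$, with the following properties. Fix any policy with dwell time $\epsilon$. For every initial state and all $\nu,m>0$, there is a disturbance with $|w(t)|\le\nu(1+t)^{-m}$ for which (i) and (ii) hold.

(i) If $S_{ii}+\sum_{h\ne i}|S_{ih}|<0$ for some $i$, then $\limsup|x(t)|\ge k\epsilon$.

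(ii) If $x(t)=o(1/\log t)$, then $m\ge2$, and there is a weakly consistent $s$ with $s^\top Ss>0$ such that

$$j(t)\,e(t)\to(s^\top Ss)\,s,\qquad j(t)\,x(t)\to-(s^\top Ss)\,F^{-1}Bs\ne0. \tag{6}$$

In particular, $\liminf t|x(t)|>0$. For $\ell=1$, the hypothesis $x(t)\to0$ suffices.

The undisturbed system obeys a further bound.

(iii) If $w=0$, $\hat y(0)=0$, and $x(0)\neq0$ lies in the unstable subspace of $A$, then $\sup_t|x(t)|\ge k\epsilon$.

By (ii), both the rate $1/t$ and the disturbance exponent $2$ in Proposition 4 are optimal. By (iii), any uniform estimate

$$|x|\le\max\{\beta(|(x_0,e_0)|,t,j),\delta\},\qquad \beta\in\mathcal{KLL},$$

of the type used in [1] must have $\delta\ge k\epsilon$. Only the asymptotic bound can be improved in order, and it can drop to zero.

**Corollary 7.** Under the hypotheses of Theorem 6, suppose that $Ss$ has no zero entry for any sign vector $s$. The following are equivalent.

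(a) A consistent sign vector exists.

(b) For some $\nu>0$, some policy with positive dwell time gives $x=O(1/t)$ from a nonempty open set of initial states, for all $|w|\le\nu(1+t)^{-2}$.

(c) For some $\nu,m>0$, some policy with positive dwell time gives $x=o(1/\log t)$ from one initial state, for all $|w|\le\nu(1+t)^{-m}$.

For global convergence we require an overdamped closed loop.

**Assumption 8.** $F$ has a simple real eigenvalue $-\mu$, and all its other eigenvalues have smaller real part. Let $v$ and $\eta$ be the corresponding right and left eigenvectors, with $\eta v=1$. The vector $Cv$ has no zero entry, and $(\eta,A)$ is detectable.

**Theorem 9.** Let Assumptions 5 and 8 hold, and let $\operatorname{sign}(Cv)$ be consistent. For every sufficiently small $\epsilon$, there is a state-dependent policy with dwell time $\epsilon$ such that $(x,e)=O(1/t)$ for every initial state and every $w=o(t^{-2})$. In particular, $\delta^*(\epsilon)=0$.

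**Corollary 10.** Let $A$ be hyperbolic, let Assumptions 5 and 8 hold, and let $|S_{ii}|>\sum_{h\ne i}|S_{ih}|$ for all $i$. For small $\epsilon$,

$$\delta^*(\epsilon)=0\ \text{ if all } S_{ii}>0,\qquad k\epsilon\le\delta^*(\epsilon)\le K\epsilon\ \text{ otherwise.}$$

For $\ell=1$, the hypotheses hold if $A$ is hyperbolic and unstable, and the strictly dominant eigenvalue of $F$ is real, simple and not an eigenvalue of $A$. Then $\delta^*(\epsilon)=0$ if and only if $A$ has an even number of positive real eigenvalues, counted with multiplicity.

The eigenvalues of $A$ include those of the controller, so the parity is a design choice.

**Corollary 11.** Consider a minimal, strictly proper, single-input single-output plant with a pole in the open right half-plane and none at the origin. Let its output be networked. There is a strictly proper linear controller for which $F$ is Hurwitz and $\delta^*(\epsilon)=0$ for small $\epsilon$.

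**Remark 12.** For $\ell\ge2$, Theorem 6 leaves open whether convergence that is not $o(1/\log t)$ can occur without a weakly consistent vector, except in case (i). The lower bounds also do not cover loops with integral action, for which $A$ is singular.

## VI. Illustrative Examples

### A. One node

The loops

$$\ddot q=3\dot q-2q+\hat y,\quad y=-6\dot q\qquad\text{and}\qquad \ddot q=-2\dot q+3q+\hat y,\quad y=-5q-\dot q$$

both have closed-loop poles $-1,-2$. Their open-loop poles are $\{1,2\}$ and $\{1,-3\}$. By Corollary 10, the first and more unstable loop has $\delta^*(\epsilon)=0$ for small $\epsilon$. For the second, $\delta^*(\epsilon)$ is of order $\epsilon$.

### B. Two nodes

Take $A=\operatorname{diag}(1,2)$, $B=I$ and $C=F-A$, so that $S=AF^{-1}$. The decoupled design $F=\operatorname{diag}(-1,-2)$ gives $S=-I$. By Proposition 3 and Theorem 6(i), $\delta^*(\epsilon)$ is of order $\epsilon$. The coupled design

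$$F=\begin{bmatrix}2&-12\\1&-5\end{bmatrix}$$

has the same poles. Here $v=(4,1)^\top$, $\eta=(1,-3)$, $Cv=(-8,-3)^\top$ and $S(1,1)^\top=(7/2,1)^\top$. Theorem 9 gives $\delta^*(\epsilon)=0$ for small $\epsilon$.

### C. An underdamped loop

Consistency alone does not give global convergence. Take

$$A=\begin{bmatrix}0.1&1\\-1&0.1\end{bmatrix},\qquad B=\begin{bmatrix}-0.3\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$

Then $F$ is Hurwitz and $S=1.01/0.98>0$, so Proposition 4 applies. Now consider any policy, with $w=0$, $\hat y(0)=0$ and $x(0)\ne0$. Put $z=x+A^{-1}B\hat y$, and note that $|A^{-1}B|<0.3$.

Flows preserve the inequality $|\hat y|\le2|z|$, since $|z|$ grows like $\mathrm e^{0.1t}$. For fixed $x$, the values of $\hat y$ that satisfy it form an interval containing $y$. Hence (2) preserves it too. It follows that $0.4|z|\le|x|\le1.6|z|$, so $z$ never vanishes and $|e|\le3.6|z|$.

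A transmission therefore changes $z$ by at most $2|e||z|$. If $\limsup|e|<\epsilon/100$, each late transmission multiplies $|z|$ by at least $\mathrm e^{-\epsilon/25}$, and so $|x|\to\infty$. This is impossible because $e$ is bounded and $F$ is Hurwitz. Together with (11) below, this gives $\delta^*(\epsilon)\ge\epsilon/K$.

## VII. Conclusions

For the unstable linear loops considered here, modified TOD with dwell time $\epsilon$ forces transients of size at least proportional to $\epsilon$. Whether the asymptotic error must also be that large depends on the static sensitivity. Under the sign condition, a harmonically shrinking deadband gives exact convergence from an open set, at the best possible rate. For the overdamped, weakly coupled loops of Corollary 10, the optimal global ultimate bound is either zero or of order $\epsilon$.

## Appendix

**Proof of Proposition 3.** Choose $P\succ0$ with $F^\top P+PF\prec0$, and put $U=\sqrt{x^\top Px}+\alpha|e|_1$. For a small $\alpha>0$ and some $b>0$, flows satisfy

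$$\dot U\le-bU+K(\|e\|+|w|).$$

Let $U_j=U(t_j^+)$, $r_j=\|e(t_{j+1})\|$ and $w_j=\sup_{[t_j,t_{j+1}]}|w|$. During this flow interval $U\le K(U_j+w_j)$, and hence $\|e\|\le r_j+K\epsilon(U_j+w_j)$. For small $\epsilon$ we obtain

$$U_{j+1}\le(1-b\epsilon/2)U_j+K\epsilon(r_j+w_j)-\alpha\operatorname{sat}(r_j)r_j .$$

If $K\epsilon\le\alpha$, then $K\epsilon r-\alpha\operatorname{sat}(r)r\le K^2\epsilon^2/(4\alpha)$ for all $r\ge0$. Thus $\limsup U_j\le K\epsilon$. If $r_j+w_j=O(1/j)$, the same recursion gives $U_j=O(1/j)$. $\square$

Proposition 4 needs two lemmas and the relations

$$\rho\le\tfrac14,\qquad \dot\rho=-\rho^2/\theta,\qquad|\dot\rho|\le\theta\rho,\qquad0\le\ddot\rho\le2\rho^2 .$$

**Lemma 13.** Under policy (4), suppose that $\|e(t_*)\|\le\rho(t_*)$, and that $\|C\dot x\|+|\dot\rho|\le L\rho^2$ almost everywhere on $[t_*,t']$. If $\epsilon\ell(\ell L+1)<1$, then $\|e\|\le\rho+\rho^2$ on $[t_*,t']$.

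*Proof.* Let $Q=\rho^{-2}\sum_i\max\{|e_i|-\rho,0\}$, so that $Q(t_*)=0$. While $Q\le1$, flows satisfy $\dot Q\le\ell L+1$.

At a transmission with $Q\le1$, the selected node has $\rho\le|e_i|\le\rho+\rho^2$. Therefore $|e_i^+|=|e_i|-|e_i|^2\le\rho$. The largest term of $Q$ is removed, so $Q^+\le1-1/\ell$.

Inductively, every flow interval starts with $Q\le1-1/\ell$, and $Q<1$ during its first $\epsilon$ time units. If it lasts longer, (4) forces $Q=0$ on the remainder. $\square$

**Lemma 14.** Under any policy, suppose that $e\to0$, $e/\|e\|\to s$ for a sign vector $s$, and $\hat y=Se+o(\|e\|)$. If $\sigma_0:=s^\top Ss>0$, then $j(t)e(t)\to\sigma_0s$.

*Proof.* The quantity $\sigma=s^\top\hat y=(\sigma_0+o(1))\|e\|$ is constant during flows, is eventually positive, and tends to zero. So there are infinitely many transmissions. Each late one lowers $\sigma$ by $\|e\|^2=(1+o(1))\sigma^2/\sigma_0^2$, and thus raises $1/\sigma$ by $(1+o(1))/\sigma_0^2$. Summing gives $j(t)\sigma(t)\to\sigma_0^2$. $\square$

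**Proof of Proposition 4.** Define

$$\bar x=-F^{-1}Bs\rho-F^{-2}Bs\dot\rho,\qquad\tilde x=x-\bar x,\qquad\tilde e=e-s\rho,\qquad g_i=s_i\tilde e_i+\rho^2 .$$

During flows,

$$\dot{\tilde x}=F\tilde x+B\tilde e+w+F^{-2}Bs\ddot\rho,\qquad \dot{\tilde e}=-C(F\tilde x+B\tilde e+w)+Ss\,\rho^2/\theta. \tag{7}$$

Since $r-r^2$ increases on $[0,1/2]$, a transmission of node $i$ satisfies

$$\rho\le s_ie_i\le\tfrac12\quad\Longrightarrow\quad g_i^+\ge0. \tag{8}$$

*Step 1: staying at the corner.* Suppose that at some time $\tau\le1/\theta$,

$$\rho-\rho^2\le s_ie_i\le\rho\ \text{ for all } i,\qquad |\tilde x-\chi|\le\rho^2, \tag{9}$$

where $\chi\in\mathcal M_s$ and $|\chi|\le R_0$ for a fixed $R_0$. We claim that $\|\tilde e\|\le\rho^2$ for all $t\ge\tau$.

Consider an interval $[\tau,t']$ on which $\|\tilde e\|\le2\rho^2$ during flows. Choose $b>0$ with $|\mathrm e^{Ft}|\le K\mathrm e^{-bt}$, and let $\theta\le b/4$. For $u\le t$ we have $\rho(u)^2\le\mathrm e^{2\theta(t-u)}\rho(t)^2$. Variation of constants in (7) therefore gives

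$$|\tilde x(t)-\mathrm e^{F(t-\tau)}\chi|\le K\rho(t)^2. \tag{10}$$

Also $\mathrm e^{-b(t-\tau)}\le\rho(t)^2/\rho(\tau)^2\le4\rho(t)^2/\theta^4$. Hence $\|C\dot x\|+|\dot\rho|\le L\rho^2$, where $L$ depends on $\theta$ and $R_0$ but not on $\epsilon$ or $t'$. For small $\epsilon$, Lemma 13 gives $\|e\|\le\rho+\rho^2$, and so $s_i\tilde e_i\le\rho^2$.

For the opposite inequality, (7), (10) and $\chi\in\mathcal M_s$ give

$$\dot g_i\ge\big(s_i(Ss)_i/\theta-K\big)\rho^2\ge0$$

when $\theta$ is small. By (8), transmissions also preserve $g_i\ge0$.

Thus $\|\tilde e\|\le\rho^2$ on $[\tau,t']$, including after a transmission at $t'$. By continuity during flows, the interval can always be extended, which proves the claim. Now (10) and Lemma 14 give (5).

Condition (9) holds with $\tau=0$ and $\chi=0$ on the open set

$$\mathcal O=\{(x,e):\ |x-\bar x(0)|<\theta^4,\ \ \theta^2-\theta^4<s_ie_i<\theta^2\ \text{ for all } i\}.$$

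*Step 2: reaching the corner from $\mathcal K$.* Here constants may depend on $\mathcal K$, but not on $\theta$ or $\epsilon$. The set $\operatorname{int}\mathcal M_s$ is forward invariant under $\mathrm e^{Ft}$. By compactness, there is $T\ge1$ such that $\mathrm e^{Ft}x(0)\in\operatorname{int}\mathcal M_s$ for all $t\ge T$ and all initial states in $\mathcal K$. Take $\theta\le1/(T+2)$.

By (2), $\|\hat y(t)\|\le\max\{\|\hat y(0)\|,\sup_{u\le t}\|Cx(u)\|\}$. Gronwall's inequality then bounds $x$, $e$ and $\dot x$ on $[0,T+2]$ by a constant.

While $\|e\|>\rho$, transmissions occur every $\epsilon$ time units, and each lowers $|e|_1$ by at least $\theta^4/4$. For small $\epsilon$, every subinterval of $[0,T+2]$ of length $\theta^2$ therefore contains a time with $\|e\|\le\rho$. Lemma 13 then gives $\|e\|\le\rho+\rho^2$ on $[\theta^2,T+2]$. Consequently,

$$|x(t)-\mathrm e^{Ft}x(0)|\le K\theta^2\quad\text{on }[0,T+2].$$

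On $\operatorname{int}\mathcal M_s$ we have $s_iC_iFx<0$, because $C_iF\ne0$. For small $\theta$, it follows that $\tilde x(t)\in\mathcal M_s$ and $\dot g_i\ge s_i\dot e_i\ge c$ on $[T,T+2]$, for a constant $c>0$.

Moreover, $g_i(T)\ge-2\theta^2$. A transmission of node $i$ increases $g_i$ if $s_ie_i<0$, and otherwise leaves $g_i\ge0$ by (8). If $2\theta^2\le c$, all $g_i$ are thus nonnegative on $[T+1,T+2]$. Choose $\tau$ in this interval with $\|e(\tau)\|\le\rho(\tau)$. Then (9) holds with $\chi=\tilde x(\tau)$, and Step 1 applies. $\square$

**Proof of Theorem 6.** We first record two consequences of Assumption 5.

Since $F$ is Hurwitz, $\xi_iB_i\ne0$. Hence $B$ has full column rank. The variables $\zeta_i:=\xi_i(x+p_i^{-1}B\hat y)$ satisfy $\dot\zeta_i=p_i\zeta_i+\xi_iw$. Each $\zeta_i$ jumps only when node $i$ transmits, by an amount of modulus $|\xi_iB_i/p_i|\operatorname{sat}(\|e\|)\|e\|$.

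Next, for $t\ge1$,

$$\|\hat y(t)\|+\|e(t)\|\le K\sup_{[t-1,t]}(|x|+|w|). \tag{11}$$

To see this, suppose that $|\hat y_i(t)|>\sup_{[t-1,t]}|y_i|$. By (2), $\hat y_i$ then has constant sign and nonincreasing modulus on $[t-1,t]$, so $|\hat y_i(t)|\le|\int_{t-1}^t\hat y_i|$. Integrating (1) and applying a left inverse of $B$ bounds this integral as required.

*Construction of the disturbance.* Take $\xi_i$ real when $p_i$ is real. The rows $\xi_i$, together with $\bar\xi_i$ for nonreal $p_i$, are linearly independent. Indeed, those sharing an eigenvalue belong to different nodes, and multiplication by $B$ separates them. A real vector $w$ can therefore assign all the numbers $\xi_iw$ freely, subject to their being real for real $p_i$.

Let $\omega(t)=\nu(1+t)^{-m}$. Define $w$ successively on the intervals $[N,N+1)$, $N=0,1,\dots$, as the least-norm solution of

$$\xi_iw(t)=c\,\omega(N+1)\,\mathrm e^{p_i(t-N-1)}u_{i,N},\qquad i=1,\dots,\ell.$$

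Here $u_{i,N}$ is the unit complex number in the direction of $\mathrm e^{p_i}\zeta_i(N)$, or $1$ if $\zeta_i(N)=0$. Causality of the policy makes this well defined. For a small constant $c>0$, we have $|w|\le\omega$.

Choose $a>0$ such that every eigenvalue of $A$ has real part of modulus greater than $3a$. Let $J_{i,N}$ be the sum of $\|e(t_j)\|^2$ over the transmissions of node $i$ in $[N,N+1)$. By construction,

$$|\zeta_i(N+1)|\ge\mathrm e^{3a}|\zeta_i(N)|+c\,\omega(N+1)-KJ_{i,N}. \tag{12}$$

Finally, put $z=x+A^{-1}B\hat y$. Direct multiplication gives $S^{-1}=I+CA^{-1}B$ and $A^{-1}BS=F^{-1}B$. Hence

$$e=S^{-1}\hat y-Cz,\qquad \dot z=Az+w,\qquad|z^+-z|\le K\|e\|^2. \tag{13}$$

**Lemma 15.** There is $k_0>0$, depending only on $(A,B,C)$, with the following property. If $\limsup\|e\|<k_0\epsilon$ under this disturbance, then for all large $t$,

$$\omega(t)+|z(t)|+\|\hat y(t)-Se(t)\|\le K\|e(t)\|^2/\epsilon. \tag{14}$$

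Moreover, for some $K'$ and all large $t$, every node transmits in $[t,t+K'\log t]$.

*Proof.* Since $e$ is bounded and $F$ is Hurwitz, $x$, $z$ and $\zeta_i$ are bounded. Iterating (12) from $N=\lceil t\rceil$ and using this boundedness gives

$$c\,\omega(N+1)\le K\sum_{h\ge0}\mathrm e^{-3ah}J_{i,N+h}.$$

Thus, for every $i$ and large $t$,

$$\omega(t)\le K\sum_{t_j\ge t,\ \text{node } i}\mathrm e^{-3a(t_j-t)}\|e(t_j)\|^2. \tag{15}$$

If node $i$ is silent on $[t,t+\Delta]$, the right side is at most $K\mathrm e^{-3a\Delta}$. So $\Delta=O(\log t)$, which is the last assertion.

Let $E(t)=\sup_{u\ge0}\mathrm e^{-a|t-u|}\|e(u)\|$. Then $E(u)\le\mathrm e^{a|t-u|}E(t)$, and the dwell time gives

$$\sum_j\mathrm e^{-3a|t-t_j|}\|e(t_j)\|^2\le E(t)^2\sum_j\mathrm e^{-a|t-t_j|}\le KE(t)^2/\epsilon .$$

In (13), integrate the stable part $z_{\rm s}$ forward from $0$ and the bounded unstable part backward from infinity. This gives

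$$|z(t)|\le K\Big(\mathrm e^{-3at}|z_{\rm s}(0)|+\int_0^\infty\mathrm e^{-3a|t-u|}|w(u)|\,du+E(t)^2/\epsilon\Big). \tag{16}$$

For large $t$, the first two terms are at most $K\omega(t)$. By (15), there is therefore a time $T$ such that

$$\omega(t)+|z(t)|\le KE(t)^2/\epsilon\quad\text{and}\quad E(t)\le k_0\epsilon\qquad\text{for } t\ge T. \tag{17}$$

It remains to compare $E$ with $\|e\|$. For $t,u\ge T$, summing the updates between $t$ and $u$ and using (17) gives

$$\begin{aligned}\|\hat y(u)-\hat y(t)\|&\le k_0\epsilon E(t)\sum\mathrm e^{a|t_j-t|}\le Kk_0E(t)\,\mathrm e^{a|u-t|},\\ |z(u)|&\le Kk_0E(t)\,\mathrm e^{a|u-t|}.\end{aligned} \tag{18}$$

By (13), it follows that $\mathrm e^{-a|u-t|}\|e(u)\|\le\|e(t)\|+Kk_0E(t)$.

The times $u<T$ contribute only $O(\mathrm e^{-at})$ to the supremum defining $E(t)$. They are irrelevant for large $t$, because (17) bounds $E(t)$ below by a negative power of $t$. Hence $E(t)\le\|e(t)\|+Kk_0E(t)$. For small $k_0$ this gives $E\le2\|e\|$, and (14) follows from (17) and $\hat y-Se=SCz$. $\square$

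*Proof of (i).* Suppose that $\limsup|x|<k\epsilon$. By (11), $\limsup\|e\|\le Kk\epsilon$, so Lemma 15 applies if $k$ is small. At a late transmission of node $i$ we have $|e_i|=\|e\|>0$, and (14) gives

$$\operatorname{sign}(e_i)\,\hat y_i\le\Big(S_{ii}+\sum_{h\ne i}|S_{ih}|+Kk\Big)\|e\|<0$$

for small $k$. Therefore $|\hat y_i^+|=|\hat y_i|+\|e\|^2\ge|\hat y_i|+|\hat y_i|^2/K$. Node $i$ transmits infinitely often, so $|\hat y_i|\to\infty$. This contradicts (11).

*Proof of (ii).* By (11), $e=o(1/\log t)$, and Lemma 15 applies. In particular, $e\ne0$ eventually, and $e=S^{-1}\hat y+o(\|\hat y\|)$.

The window $[t,t+K'\log t]$ contains $O(\log t)$ transmissions, and each changes $\hat y$ by $o(1/\log t)\|\hat y\|$. Hence $\hat y(u)=\hat y(t)+o(\|\hat y(t)\|)$ uniformly on the window, and likewise $e(u)=e(t)+o(\|e(t)\|)$.

Each node attains the maximum error somewhere in the window. Thus $|e_i(t)|/\|e(t)\|\to1$ for every $i$, and no $e_i$ changes sign in a late window. It follows that $e/\|e\|$ converges to a sign vector $s$. For $\ell=1$, this already follows from $e\to0$ and $e\ne0$, because small errors keep their sign under (2).

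By (2), each $s_i\hat y_i$ is eventually nonincreasing. It tends to zero, so it is eventually nonnegative. Since $s_i\hat y_i/\|e\|\to s_i(Ss)_i$, the vector $s$ is weakly consistent. Invertibility of $S$ then gives $s^\top Ss>0$.

Lemma 14 and $x=z-A^{-1}B\hat y=-F^{-1}Be+O(\|e\|^2)$ now give (6). The limit is nonzero because $B$ has full column rank. Since $j(t)\le1+t/\epsilon$, we get $\liminf t|x|>0$.

Finally, every late window contains a transmission, so $1/j(t)=O(t^{-1}\log t)$. Then (6) and (14) give $\omega(t)=O(t^{-2}\log^2t)$, and hence $m\ge2$.

*Proof of (iii).* Suppose that $\sup|x|<k\epsilon$. By (2) and $\hat y(0)=0$, we have $\|\hat y\|\le\sup\|Cx\|$. Thus $\sup\|e\|\le k_0\epsilon$ for small $k$.

Here $w=0$ and $z_{\rm s}(0)=0$, so (16) gives $|z|\le KE^2/\epsilon$ for all $t\ge0$. Consequently (18) holds with $t=0$. With (13) and $\hat y(0)=0$, this gives $E(0)\le Kk_0E(0)$. For small $k_0$ we get $E(0)=0$, and so $x(0)=z(0)=0$, a contradiction. $\square$

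**Proof of Corollary 7.** Proposition 4 with $\nu=\theta^4$ shows that (a) implies (b). Clearly (b) implies (c). If (c) holds, Theorem 6(ii) provides a weakly consistent $s$. It is consistent because $Ss$ has no zero entry. $\square$

**Proof of Theorem 9.** Let $s=\operatorname{sign}(Cv)$. Both $s$ and $-s$ are consistent. The matrix $\mathrm e^{\mu t}\mathrm e^{Ft}$ is bounded and tends to $v\eta$. Therefore

$$-s_iC_iF\mathrm e^{Ft}(v+\Delta)\ge\mathrm e^{-\mu t}\big(\mu|C_iv|-K|\Delta|\big).$$

It follows that $v\in\operatorname{int}\mathcal M_s$, and that $\{x:\pm\eta x>0\}\subset\Omega_{\pm s}$.

Choose $G$ such that $A-G\eta$ is Hurwitz, and write

$$\dot x=(A-G\eta)x+G\eta x+B\hat y+w.$$

This gives a constant $R\geq 1$ with the following property. If a flow starts with $|(x,e)|\le1$ and has $|w|\le1$, then $|(x,e)|\le R$ up to and including the first time at which $|\eta x|\ge1$.

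Apply Proposition 4 to the two halves of

$$\mathcal K=\{(x,e):\ |(x,e)|\le R,\ |\eta x|\ge1\}.$$

This fixes $\theta$ and $\epsilon_0$. Reduce $\epsilon_0$ so that Proposition 3 gives $\limsup|(x,e)|<1$. For $\epsilon\le\epsilon_0$, the policy has three modes and starts in the first. It uses the variables $\zeta_i$, whose definition does not need hyperbolicity.

1. Transmit every $\epsilon$ time units, beginning $\epsilon$ after entry. Just before and just after each transmission, test whether $|(x,e)|\le1$ and $\max_i|\zeta_i|\ge(1+t)^{-2}$. At the first success, go immediately to mode 2.
2. Do not transmit. Go to mode 3 as soon as $|\eta x|\ge1$. If the mode was entered at time $t^\circ$ and this has not happened by time $2t^\circ$, go to mode 1.
3. Run (4) with its clock restarted at zero. Go to mode 1 if $\|e\|\ge2\rho$ at a clock time of at least $1$.

This policy has dwell time $\epsilon$, and every visit to mode 1 lasts at least $\epsilon$.

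Suppose that there are infinitely many switches. Then mode 2 is entered at arbitrarily large times $t^\circ$. Since $w=o(t^{-2})$, for large $t^\circ$ and some $i$ we have

$$|\zeta_i(t)|\ge\tfrac12(1+t^\circ)^{-2}\,\mathrm e^{(t-t^\circ)\operatorname{Re}p_i}$$

throughout that visit. At $t=2t^\circ$ this would contradict $|(x,e)|\le R$. Hence mode 3 is entered at some time $t'$, with the state in $\mathcal K$. For large $t^\circ$, we also have

$$|w(t'+t)|\le\theta^2(t'+t)^{-2}\le\rho(t)^2\quad\text{for all } t\ge0.$$

By Proposition 4, mode 3 is never left, a contradiction.

So the solution eventually remains in mode 1 or mode 3. In mode 3, $\|e\|<2\rho$, and since $F$ is Hurwitz, $(x,e)=O(1/t)$.

In mode 1, eventually $|(x,e)|<1$. Failure of the tests then means that $\max_i|\zeta_i|<(1+t)^{-2}$ before and after each transmission. The jump formula for $\zeta_i$ gives $\|e(t_j)\|^2=O(t_j^{-2})$. Proposition 3 again yields $(x,e)=O(1/t)$. $\square$

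**Proof of Corollary 10.** If all $S_{ii}>0$, every sign vector is consistent, and Theorem 9 applies. Otherwise use Proposition 3 and Theorem 6(i) with $m=3$.

Now let $\ell=1$. If $Cv=0$ or $\eta B=0$, then $-\mu$ would be an eigenvalue of $A$, so both are nonzero. Let $Au=pu$ with $u\ne0$ and $\operatorname{Re}p\ge0$. Then $Cu\ne0$, because $F$ is Hurwitz. Hence

$$(p+\mu)\eta u=-(\eta B)(Cu)\ne0.$$

Thus $(\eta,A)$ is detectable, and Assumption 8 holds. By (3), $S$ has sign $(-1)^{n_+}$, where $n_+$ counts the positive real eigenvalues of $A$. $\square$

**Proof of Corollary 11.** Write the plant as $b/q$ with coprime polynomials, where $q$ is monic of degree $N$. Choose a monic polynomial $\pi$ of degree $2N+1$ with distinct negative roots, none of them a root of $bq$. Solve $qc_0+bf_0=\pi$ with $\deg f_0<N$. Then $c_0$ is monic of degree $N+1$.

For real $\kappa$, put $c=c_0+\kappa b$ and $f=f_0-\kappa q$. Realize the strictly proper controller $-f/c$ in companion form. The characteristic polynomials of $A$ and $F$ are then $qc$ and $\pi$, so

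$$S=q(0)\big(c_0(0)+\kappa b(0)\big)/\pi(0).$$

This equals $1$ if $b(0)=0$, and otherwise is positive on a half-line of values of $\kappa$. At most one $\kappa$ makes the dominant root of $\pi$ a root of $c$. Choose any other $\kappa$ with $S>0$. Assumption 5 holds because the plant is unstable, and Assumption 8 holds by the preceding proof. Theorem 9 applies. $\square$
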